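\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\hel}{d_{\mathrm{H}}^2}
\newcommand{\Err}{\mathcal{E}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{center}
{\bf\LARGE Agnostic off-policy learning in continuous time:\\[4pt]
what ellipticity buys without a value function class}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider an elliptic diffusion whose drift is controlled by actions that a known behavior policy redraws every $\eta$ time units. Good classes of value and advantage functions are known to make this problem as easy as regression. We determine its difficulty when no such classes are available and the goal is to compete with the best policy in a given finite class.

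Let $\beta$ be the discount rate and let $K$ be the strength of the control relative to the noise. For all $\beta,K>0$, the minimax number $n^*$ of trajectories needed for regret $\eps$, uniformly over the dimension, satisfies
\[
\log n^*=\frac{2+o(1)}{\log(1+4\beta/K^2)}\,\log\frac1\eps\,\log\frac1\eta
\qquad\text{as }(\eps,\eta)\to(0,0).
\]
Thus ellipticity alone removes the exponential curse of horizon, but it does not permit a sample size polynomial in $1/\eps$ and $1/\eta$ together. The upper bound is attained by importance weights truncated in degree with a Poisson taper. A lower bound of the same form holds for Brownian motion with constant controlled drift and smooth rewards. For policy evaluation from final rewards, we find the exact limit of the minimax risk. It is a step function of $\log n/\log(1/\eta)$ that drops at each integer, and its levels are errors of best polynomial approximation to the Girsanov density.
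\end{abstract}

\section{Introduction}\label{sec:intro}
Supervised learning is agnostic. From $O(\eps^{-2}\log M)$ examples one can come within $\eps$ of the best of $M$ given predictors, in any dimension, even if all of them are poor. Off-policy reinforcement learning (RL) has no such guarantee. Competing with the best of $M$ policies can take a number of trajectories that is exponential in the horizon~\cite{KMN,KAL}, and strong barriers remain even with a correct value function class~\cite{FKSX,JRSW}.

Mou~\cite{Mou26} showed that noise changes this picture. He studies a controlled diffusion
\begin{equation}\label{eq:sde}
dX(t)=b(X(t),A_i)\,dt+\Lambda(X(t))^{1/2}dB(t),\qquad t\in[i\eta,(i+1)\eta),
\end{equation}
in which a known behavior policy draws a fresh action $A_i$ at every step and rewards are discounted at rate $\beta$. The effective horizon $1/(\beta\eta)$ is long. Nevertheless, when $\Lambda$ is uniformly elliptic and $\beta$ is large, he estimates the optimal value and advantage functions at regression rates, and he concludes that RL is then no harder than supervised learning. His bound contains a constant multiple of the approximation errors of two function classes. This term does not decrease with the sample size, so the bound says little in the agnostic case. We therefore ask:
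\begin{quote}
\emph{What does ellipticity buy when there is no good value function class?}
\end{quote}
For comparison, suppose there is no noise. Let $dX=(1,A_i)\,dt$ start at the origin, with uniformly random actions $\pm1$, and pay an unknown sign on the set $\{x_1=x_2\ge T\}$, where $T$ is a multiple of $\eta$. The policy $A\equiv1$ has normalized value $\pm e^{-\beta T}$, and a trajectory shows the sign with probability at most $2^{-T/\eta}$. Accuracy $\eps$ then requires $\log n\gtrsim\eta^{-1}\log(1/\eps)$. We show that the effect of ellipticity is to replace $\eta^{-1}$ in this expression by $\log(1/\eta)$.

\paragraph{Contributions:} Let $K$ bound the effect of an action on the drift, measured in units of the noise, and set
\begin{equation}\label{eq:lambda}
\lambda:=\frac{K}{\sqrt{K^2+4\beta}}\in(0,1).
\end{equation}
\begin{itemize}
\item For each $k$ we give an explicit estimator of the value of a policy, with bias roughly $\lambda^k$ and variance of order $\eta^{-k}$. It uses no function approximation and works at every discount rate. Its guarantee does not depend on the dimension or on any smoothness constant (Theorem~\ref{thm:upper}).
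\item We prove a matching lower bound, already for a class of two policies and for learners that may output any policy (Theorem~\ref{thm:lower}). This determines $\log n^*$ together with its leading constant (Corollary~\ref{cor:main}). Apart from that constant, the lower bound persists for Brownian motion with constant controlled drift and smooth rewards (Theorem~\ref{thm:smooth}).
\item When only the final reward of each trajectory is recorded, we compute the limit of the minimax evaluation risk as $\eta\to0$ (Theorem~\ref{thm:stairs}). Outside a discrete set of accuracies, the sample complexity is of the exact order of an \emph{integer} power of $1/\eta$.
\end{itemize}
Section~\ref{sec:setup} describes the model and Section~\ref{sec:alg} derives the algorithm. The guarantees are stated in Section~\ref{sec:theory} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:disc} lists what remains open.

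\paragraph{Notation:} We write $G$ for a standard normal variable and $\Phi$ for its distribution function. The Hermite polynomials $\mathrm{He}_j$ are defined by $e^{az-a^2/2}=\sum_j a^j\mathrm{He}_j(z)/j!$. The elementary symmetric polynomial of degree $j$ in $\xi_0,\dots,\xi_{i-1}$ is $e_j(\xi_{<i})$, with $e_0=1$. The $L^p$ norm of a random variable is $\|\cdot\|_p$. We write $\dtv$ for the total variation distance and $\hel(P,Q)=1-\int\sqrt{dP\,dQ}$. We use two standard facts:
\begin{equation}\label{eq:hel}
\dtv(P^{\otimes n},Q^{\otimes n})\le\sqrt{2n\,\hel(P,Q)},\qquad
\hel\big((1+u)\nu,(1-u)\nu\big)\le\int u^2\,d\nu .
\end{equation}
In the second, $\nu$ is a probability measure, $|u|\le 1$ and $\int u\,d\nu=0$. Unless stated otherwise, the positive constants $c,C,\eta_0$ depend only on $(K,\beta)$ and may change between occurrences.

\subsection{Related work}
\paragraph{Continuous-time RL:} The model is that of~\cite{Mou26}, which builds on the $q$-learning theory of~\cite{JZ}. The guarantees in~\cite{Mou26,Mou25}, and the later ones in~\cite{YZYZ}, depend on how well a function class approximates a value function or a critic. Munos~\cite{Munos} observed that the variance of likelihood-ratio policy gradients diverges as $\eta\to0$. This corresponds to degree one in our expansion. Our lower bounds show that no algorithm avoids the divergence, and that it recurs at every degree.

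\paragraph{Agnostic RL and expansions of importance weights:} Agnostic learning is possible in low-rank MDPs, at a cost exponential in the rank~\cite{DMMSS}. Minimax rates for evaluation with a hidden, mixing state are given in~\cite{HW}. The work closest to our algorithm is that of Tang, Valko and Munos~\cite{TVM} and of Farias, Li, Peng and Zheng~\cite{FLPZ}. They expand the value of a policy around the behavior policy, and the expansion in Section~\ref{sec:expansion} is essentially theirs. Related expansions are used under network interference~\cite{CEY,LE}. The convergence guarantee of~\cite{TVM} needs the two policies to be within distance $O(\eta)$. The bias bounds of~\cite{FLPZ} are useful when the one-step effect of an action, in total variation, is small compared with the inverse mixing time. For a diffusion these two quantities have orders $\sqrt\eta$ and $\eta$. So neither result applies here.

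\paragraph{Extrapolation and moment matching:} Smoothing a truncated series with Poisson probabilities is an idea of Orlitsky, Suresh and Wu~\cite{OSW}. Complex analysis is used for minimax extrapolation in~\cite{PSW}, and our Gaussian multiplier is the one in the Bargmann transform~\cite{Bargmann}. Hermite functions serve as least favorable perturbations in~\cite{Kim}. Hiding a moment-matched model in a random subspace follows~\cite{DKS}, and the use of duality for Gaussian $L^1$ approximation follows~\cite{DKPZ}. Those two papers bound statistical query complexity, whereas our bounds concern the sample size.

\section{Problem setup}\label{sec:setup}
\subsection{Control protocol and policy values}
The state follows~\eqref{eq:sde} in $\R^d$ with $X(0)\sim\rho_0$, and the action set $\mathbb A$ is finite. Write $X_i=X(i\eta)$ and $\gamma=e^{-\beta\eta}$, and let $P^a$ be the one-step kernel under action $a$. A policy $\pi$ draws $A_i\sim\pi(\cdot\mid X_i)$ and has kernel $P^\pi(x,\cdot)=\sum_a\pi(a\mid x)P^a(x,\cdot)$. Given the states and actions, the rewards $R_i\in[-1,1]$ are independent. The law of $R_i$ depends only on $(X_i,A_i)$ and has mean $r(X_i,A_i)$. Put $r^\pi(x)=\sum_a\pi(a\mid x)r(x,a)$.

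Let $N$ be independent of the process, with $\Prob(N=i)=(1-\gamma)\gamma^i$ for $i\ge0$. Equivalently, $N\eta$ is an exponential time of rate $\beta$ rounded down to the grid. The normalized value of $\pi$ is
\[
J(\pi):=\E^\pi[R_N]=(1-\gamma)\sum_{i\ge0}\gamma^i\,\rho_0(P^\pi)^ir^\pi\in[-1,1].
\]
This is $(1-\gamma)/\eta\approx\beta$ times the value in~\cite{Mou26}, averaged over $\rho_0$.

\subsection{Observation model}
As in~\cite{Mou26}, we observe $n$ independent trajectories $(X_i,A_i,R_i)_{i=0}^N$ of a behavior policy $\pi_0$. The learner knows $(K,\beta,\eta)$ and the \emph{task} $(d,\mathbb A,\pi_0,\Pi)$, where $\Pi$ is a finite class of policies. It does not know the \emph{model}, which consists of $b$, $\Lambda$, $\rho_0$ and the reward laws. It may randomize and may return any policy $\widehat\pi$, inside or outside $\Pi$. Its \emph{regret} is $\max_{\pi\in\Pi}J(\pi)-J(\widehat\pi)$. We assume nothing about the quality of $\Pi$.

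\section{From importance sampling to the algorithm}\label{sec:alg}
\subsection{Population-level expansion}\label{sec:expansion}
Fix $\pi\in\Pi$ and let $\xi_i=\pi(A_i\mid X_i)/\pi_0(A_i\mid X_i)-1$. For $\theta\in\mathbb C$, define the complex kernel $P_\theta=(1-\theta)P^{\pi_0}+\theta P^\pi$. Averaging over one action at a time under the behavior policy gives
\begin{equation}\label{eq:expansion}
\E\Big[R_i(1+\xi_i)\prod_{l<i}(1+\theta\xi_l)\Big]=\rho_0P_\theta^i r^\pi,
\qquad\text{where}\quad\prod_{l<i}(1+\theta\xi_l)=\sum_j\theta^je_j(\xi_{<i}).
\end{equation}
Ordinary importance sampling takes $\theta=1$. The term of degree $j$ has variance of order $\eta^{-j}$, so only low degrees are affordable. We must therefore extrapolate to $\theta=1$ from a few derivatives at $\theta=0$.

\subsection{The Poisson taper}
We will see that $|\rho_0P_\theta^ir^\pi|$ is at most about $\exp\{K^2t(\operatorname{Im}\theta)^2/2\}$, where $t=i\eta$. For the discounted sum, this guarantees a radius of convergence of only about $\sqrt{2\beta}/K$, which may be less than one. However, the growth occurs only in the imaginary direction. Multiplying by $\exp\{K^2t(\theta^2-1)/4\}$ leaves the value at $\theta=1$ unchanged and spreads the growth evenly over all directions, because
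\begin{equation}\label{eq:circle}
\operatorname{Re}(\theta^2)+2(\operatorname{Im}\theta)^2=|\theta|^2 .
\end{equation}
The radius then becomes about $1/\lambda$, which always exceeds one.

\subsection{Data-driven algorithm}
Fix a degree $k\ge0$. For each trajectory, compute
\begin{equation}\label{eq:estimator}
Y_k^\pi:=R_N(1+\xi_N)\sum_{j=0}^k\Prob\Big(\mathrm{Poisson}\big(\tfrac{K^2N\eta}{4}\big)\le\tfrac{k-j}2\;\Big|\;N\Big)\,e_j(\xi_{<N}).
\end{equation}
The sum is the Taylor polynomial of degree $k$ of $e^{K^2N\eta(\theta^2-1)/4}\prod_{l<N}(1+\theta\xi_l)$, evaluated at $\theta=1$. All the $e_j$ are obtained in $O(kN)$ operations from the recursion
\begin{equation}\label{eq:recursion}
e_j(\xi_{<i+1})=e_j(\xi_{<i})+\xi_i\,e_{j-1}(\xi_{<i}).
\end{equation}
Given $\delta\in(0,1/2)$, split the trajectories into $\lceil8\log(|\Pi|/\delta)\rceil$ groups of equal size, discarding any remainder. Let $\widehat J(\pi)$ be the median of the group means of $Y_k^\pi$, and return $\widehat\pi\in\arg\max_{\pi\in\Pi}\widehat J(\pi)$.

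\section{Theoretical guarantees}\label{sec:theory}
\subsection{Technical assumptions}
Throughout, $K,\beta>0$ and $\chi\ge2$ are fixed.

\begin{assumption}[ellipticity]\label{as:ell}
The matrix $\Lambda$ is uniformly positive definite, and the functions $\Lambda^{1/2}$ and $b(\cdot,a)$ are Lipschitz.
\end{assumption}

\begin{assumption}[control strength]\label{as:K}
For all $x,y\in\R^d$ and $a\in\mathbb A$,
\[
\Big|\Lambda(y)^{-1/2}\Big(b(y,a)-\sum_{a'}\pi_0(a'\mid x)\,b(y,a')\Big)\Big|\le K .
\]
\end{assumption}

\begin{assumption}[action coverage]\label{as:cov}
For all $\pi\in\Pi$ and $x\in\R^d$, we have $\sum_a\pi(a\mid x)^2/\pi_0(a\mid x)\le\chi$.
\end{assumption}

The constants in Assumption~\ref{as:ell} appear in none of our bounds. If $\Lambda\succeq\lambda_{\min}I$, Assumption~\ref{as:K} holds with $K=\sup_{y,a,a'}|b(y,a)-b(y,a')|/\sqrt{\lambda_{\min}}$. So the drift may be unbounded but the effect of an action may not, which in this respect is more restrictive than~\cite{Mou26}. We need no stability, no regularity of densities and no lower bound on $\beta$.

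\subsection{Upper bound}
\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:ell}--\ref{as:cov}, for all $\eta\le\eta_0$, $k\ge0$ and $\pi\in\Pi$,
\[
|\E Y_k^\pi-J(\pi)|\le C(k+1)\big(\lambda e^{C\sqrt\eta}\big)^k,
\qquad
\E(Y_k^\pi)^2\le4\chi\Big(\frac{\chi}{\beta\eta}\Big)^k .
\]
If $n\ge\lceil8\log(|\Pi|/\delta)\rceil$, then with probability at least $1-\delta$,
\[
\max_{\pi\in\Pi}|\widehat J(\pi)-J(\pi)|\le C(k+1)\big(\lambda e^{C\sqrt\eta}\big)^k+C\Big(\frac{\chi}{\beta\eta}\Big)^{k/2}\sqrt{\frac{\chi\log(|\Pi|/\delta)}{n}},
\]
and the regret of $\widehat\pi$ is at most twice the right-hand side.
\end{theorem}
\noindent The proof is in Section~\ref{sec:pf-upper}. Each further factor of order $1/\eta$ in the sample size multiplies the error by about $\lambda$. At any fixed accuracy the sample size is therefore polynomial in the horizon, and it is logarithmic in $|\Pi|$.

\subsection{Lower bounds and the sample complexity}
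All our lower bounds use the \emph{binary task}. Here $\mathbb A=\{-1,1\}$, the behavior policy is uniform, and $\Pi=\{\pi_+,\pi_-\}$ consists of the two constant policies. Assumption~\ref{as:cov} holds with $\chi=2$.

\begin{theorem}\label{thm:lower}
Let $\eta\le\eta_0$, let $m\ge1$ be odd, and let $n\le(K^2\eta)^{-m}/100$. There are a dimension $d$ and a family of models for the binary task, satisfying Assumptions~\ref{as:ell} and~\ref{as:K} with $\Lambda=I$ and $X(0)=0$, such that every learner has expected regret at least
\[
\tfrac14\,m^{-1/4}\lambda^m
\]
on some model in the family. The same bound holds for the expected absolute error of every estimator of $J(\pi_+)$.
\end{theorem}
\noindent The proof is in Section~\ref{sec:pf-lower}. Now fix $M\ge2$. Let $n^*(\eps,\eta)$ be the least $n$ such that every task satisfying $|\Pi|\le M$ and Assumption~\ref{as:cov} has a learner whose expected regret is at most $\eps$ on all models satisfying Assumptions~\ref{as:ell} and~\ref{as:K}.

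\begin{corollary}\label{cor:main}
As $\eps$ and $\eta$ tend to zero, at arbitrary relative speeds,
\[
\frac{\log n^*(\eps,\eta)}{\log(1/\eps)\,\log(1/\eta)}\longrightarrow\frac1{\log(1/\lambda)}=\frac{2}{\log(1+4\beta/K^2)} .
\]
\end{corollary}
\begin{proof}
In Theorem~\ref{thm:upper}, a degree $k=(1+o(1))\log(1/\eps)/\log(1/\lambda)$ makes the bias at most $\eps/8$. With $\delta=\eps/4$, it then suffices to take $n=\lceil C\chi(\chi/\beta\eta)^k\eps^{-2}\log(4M/\eps)\rceil$, whose logarithm is $(1+o(1))k\log(1/\eta)$. Conversely, let $m$ be the largest odd integer with $m^{-1/4}\lambda^m>4\eps$. Then $m=(1+o(1))\log(1/\eps)/\log(1/\lambda)$, and Theorem~\ref{thm:lower} gives $n^*>(K^2\eta)^{-m}/100$.
\end{proof}

The limit is positive however large $\beta$ is. In the agnostic sense, off-policy RL for elliptic diffusions is thus strictly harder than supervised learning. This is consistent with the theorems of~\cite{Mou26}, and it shows that accurate function classes, and not ellipticity alone, are needed for rates like theirs.

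The models in Theorem~\ref{thm:lower} have a large uncontrolled drift and discontinuous rewards. We use these features only to obtain the sharp constant.

\begin{theorem}\label{thm:smooth}
Let $\eta\le\eta_0$, let $m\ge1$ be odd, and let $n\le(c/\eta)^{m/2}$. The conclusions of Theorem~\ref{thm:lower} hold, with the bound $c^m$, for a family of models of the form
\[
dX(t)=KA_i\,u\,dt+dB(t),\qquad|u|=1,
\]
in which $r$ does not depend on the action and its derivatives of order $j$ in every unit direction are bounded by $\sqrt{j!}$, for all $j$.
\end{theorem}
\noindent The proof is in Section~\ref{sec:pf-smooth}. So $\log n\ge c\log(1/\eps)\log(1/\eta)$ is necessary even for these models, when $\eps$ and $\eta$ are small.

\subsection{The exact risk with final rewards}
The estimator~\eqref{eq:estimator} uses only the reward $R_N$. Suppose now that this is the only reward recorded, along with all states and actions. Define
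\[
\mathcal R(n,\eta):=\sup_{\text{tasks with }\Pi=\{\pi\}}\ \inf_{\widehat J}\ \sup_{\text{models}}\ \E|\widehat J-J(\pi)|,
\]
under Assumptions~\ref{as:ell}--\ref{as:cov}. Let
\[
\Err_k(a):=\min_{\deg p\le k}\E\big|e^{aG-a^2/2}-p(G)\big|,\qquad
\eps_k:=\int_0^\infty\beta e^{-\beta t}\,\Err_k(K\sqrt t)\,dt,
\]
where the minimum is over real polynomials.

\begin{theorem}\label{thm:stairs}
We have $\eps_0>\eps_1>\dots>0$. For every $k\ge0$, if $\eta\to0$ while $n\eta^k\to\infty$ and $n\eta^{k+1}\to0$, then
\[
\mathcal R(n,\eta)\longrightarrow\eps_k .
\]
\end{theorem}
\noindent The proof is in Section~\ref{sec:pf-stairs}. For example, $\Err_0(a)=2\Phi(a)-1$ and $\eps_0=K/\sqrt{K^2+2\beta}$. Theorem~\ref{thm:upper} shows that $\eps_k\le C(k+1)\lambda^k$. In the limit, $\eta^{-1.99}$ trajectories are no more useful than $\eta^{-1.01}$, whereas $\eta^{-2.01}$ are strictly more useful. Since $\mathcal R$ is monotone in $n$, the sample complexity at any accuracy $\eps\in(\eps_k,\eps_{k-1})$ is $\Theta(\eta^{-k})$.

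\section{Proofs}\label{sec:proofs}
Write $h=K\sqrt\eta$. We take $\eta_0\le1$ small enough that
\begin{equation}\label{eq:eta}
(K^2+4\beta)\eta\le1\qquad\text{and}\qquad K^2\eta\le2(1-\lambda^2).
\end{equation}
Three technical lemmas are proved in the appendix.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pf-upper}
Ellipticity enters the upper bounds only through the following lemma.

\begin{lemma}\label{lem:girsanov}
For every policy $\pi$, there is a measurable $g$ with $P^\pi(x,dy)=(1+g(x,y))P^{\pi_0}(x,dy)$. For every $x$, integrating over $y\sim P^{\pi_0}(x,\cdot)$,
\[
\E g=0,\qquad\E g^2\le h^2+Ch^3,\qquad\E|g|^3\le Ch^3,
\]
where $C$ is universal.
\end{lemma}
\noindent It is proved in Appendix~\ref{app:girsanov}.

\paragraph{Second moment:} Suppose that $(\xi_l)$ are martingale differences with conditional variances at most $v$. The two terms on the right of~\eqref{eq:recursion} are then orthogonal, so by induction
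\begin{equation}\label{eq:moment}
\E\,e_j(\xi_{<i})^2\le\binom ij v^j .
\end{equation}
For our $\xi_l$ we may take $v=\chi$, and the conditional second moment of $1+\xi_N$ is also at most $\chi$. Moreover, $\E\binom Nj=(e^{\beta\eta}-1)^{-j}\le(\beta\eta)^{-j}$. Since $\beta\eta\le1/4$, Minkowski's inequality gives
\[
\|Y_k^\pi\|_2\le\sqrt\chi\sum_{j\le k}\Big(\frac\chi{\beta\eta}\Big)^{j/2}\le2\sqrt\chi\Big(\frac\chi{\beta\eta}\Big)^{k/2}.
\]

\paragraph{Growth in the complex plane:} Every $z\in\mathbb C$ satisfies
\[
|1+z|\le1+\operatorname{Re}z+\tfrac12(\operatorname{Im}z)^2+8|z|^3 .
\]
For $|z|\le1/2$ this follows from $|1+z|\le1+\operatorname{Re}z+(\operatorname{Im}z)^2/(2+2\operatorname{Re}z)$. For $|z|>1/2$ it follows from $|1+z|-1-\operatorname{Re}z\le2|z|$. We apply it to $z=\theta g$. Since $P_\theta=(1+\theta g)P^{\pi_0}$, Lemma~\ref{lem:girsanov} shows that for $|\theta|\le1/\lambda$ the norm of $P_\theta$ on bounded functions is at most $\exp\{h^2(\operatorname{Im}\theta)^2/2+C_1\eta^{3/2}\}$, where $C_1=C_1(K,\beta)$.

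Consider the series of entire functions
\[
\Psi(\theta):=(1-\gamma)\sum_{i\ge0}\gamma^i\,e^{K^2i\eta(\theta^2-1)/4}\,\rho_0P_\theta^ir^\pi .
\]
Let $\varrho\le1/\lambda$. By~\eqref{eq:circle}, on the disc $|\theta|\le\varrho$ the term of index $i$ has modulus at most $(1-\gamma)(e^{-\eta\omega})^i$, where
\[
\omega=\beta-\frac{K^2}4(\varrho^2-1)-C_1\sqrt\eta=\frac{K^2}4(\lambda^{-2}-\varrho^2)-C_1\sqrt\eta .
\]

\paragraph{Bias:} Put $\tau_0=\frac14\log(1/\lambda)$ and choose
\[
\varrho=\lambda^{-1}e^{-\tau},\qquad\tau=\frac{\tau_0}{k+1}+\frac{2C_1}{K^2}\sqrt\eta .
\]
If $\eta_0$ is small, then $\tau\le2\tau_0$, so $\varrho\ge\lambda^{-1/2}>1$. Also $\lambda^{-2}-\varrho^2=\varrho^2(e^{2\tau}-1)\ge2\tau$, so $\omega\ge K^2\tau_0/(2k+2)$. The series therefore converges uniformly on the disc, and there
\[
|\Psi|\le\frac{1-\gamma}{1-e^{-\eta\omega}}\le\beta\eta+\frac\beta\omega\le C(k+1).
\]
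We have $\Psi(1)=J(\pi)$. By~\eqref{eq:expansion} and termwise differentiation, $\E Y_k^\pi$ is the Taylor polynomial of degree $k$ of $\Psi$, evaluated at $1$. Cauchy's estimates give
\[
|\E Y_k^\pi-J(\pi)|\le C(k+1)\sum_{j>k}\varrho^{-j}\le C(k+1)\big(\lambda e^{C\sqrt\eta}\big)^k .
\]

\paragraph{Concentration:} By Chebyshev's inequality, the mean of a group of size $n'$ lies within $2\|Y_k^\pi\|_2/\sqrt{n'}$ of $\E Y_k^\pi$ with probability at least $3/4$. By Hoeffding's inequality, the median does so with probability at least $1-\delta/|\Pi|$. A union bound over $\Pi$ completes the proof. \qed

\subsection{Hiding the state}\label{sec:hide}
The three lower bounds share a reduction that makes the states uninformative. A \emph{core} is a pair of models on $\R^p$ for the binary task, indexed by $\sigma=\pm1$. They have the same dynamics
\[
dZ=(b_0(Z)+KA_i\,u)\,dt+dB,\qquad Z(0)=0,
\]
where $b_0$ is Lipschitz and $|u|=1$. The rewards in model $\sigma$ are $\sigma$ times those in model $+1$. For a deterministic action sequence $\mathbf a$, let $V(\mathbf a)$ be the mean of $R_N$ in model $+1$. Put
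\[
\Delta=V(1,1,\dots),\qquad\overline V=\sup_{\mathbf a}|V(\mathbf a)|,
\]
and assume that $\Delta\ge0$. Let $\alpha$ be the total variation distance between the two laws of the \emph{reduced data}, namely the lengths, actions and recorded rewards of the $n$ trajectories.

For $d>p$ and an orthogonal $d\times d$ matrix $O$, the \emph{lifted} model $(\sigma,O)$ has state $X=O(Z,W)$, where $W$ is an independent Brownian motion in $\R^{d-p}$. Its rewards are those of the core. It has $\Lambda=I$ and satisfies Assumptions~\ref{as:ell} and~\ref{as:K}.

\begin{lemma}\label{lem:hide}
Fix a core, $n$, $\eta$ and $\zeta>0$. For all large $d$, every estimator of $J(\pi_+)$ has expected absolute error at least $(1-\alpha)\Delta-\zeta$ on some lifted model. If also $V(-1,-1,\dots)=-\Delta$, then every learner has expected regret at least $\Delta-\alpha\overline V-\zeta$ on some lifted model.
\end{lemma}

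\begin{proof}
Draw $\sigma$ uniformly and $O$ from Haar measure. Add one test trajectory run with the returned policy $\widehat\pi$, so that its last reward has mean $J(\widehat\pi)$. We compare this experiment with a \emph{dummy} experiment, in which the learner and $\widehat\pi$ are shown $O(0,W)$ in place of $O(Z,W)$.

Condition on $\sigma$ and on all $n+1$ lengths, and suppose first that the test actions are a fixed sequence $\mathbf a$. Condition further on all actions, rewards and paths of $Z$. The observed increments, divided by $\sqrt\eta$, form a matrix $O\binom{\mathbf Z}{\mathbf G}$ with a fixed number $q$ of columns. Here $\mathbf Z$ is fixed, and $\mathbf G$ is standard Gaussian with $d'=d-p$ rows. Two matrices with the same Gram matrix differ by an orthogonal transformation. Hence the distance between the laws of $O\binom{\mathbf Z}{\mathbf G}$ and $O\binom0{\mathbf G}$ is at most the distance between the laws of $\mathbf W+S$ and $\mathbf W$, where $\mathbf W=\mathbf G^\top\mathbf G$ and $S=\mathbf Z^\top\mathbf Z$. For $d'\ge q$, the formula for the Wishart density shows that the latter distance equals
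\[
\E\Big(1-\det(I+\mathbf W^{-1}S)^{(d'-q-1)/2}\,e^{-\tr S/2}\Big)_+ .
\]
This tends to zero as $d\to\infty$, because $d'\mathbf W^{-1}\to I$ in probability. By dominated convergence, for each $\mathbf a$ the joint laws of the observed states, actions and rewards in the two experiments are at distance $o(1)$.

Now let $\widehat\pi$ choose the test actions. In either experiment, the joint law is obtained by multiplying the law for a fixed $\mathbf a$ by $\prod_i\widehat\pi(a_i\mid x_i)\le1$ and summing over the finitely many $\mathbf a$. So the distance is still $o(1)$, uniformly over learners. Dominated convergence removes the conditioning on the lengths. Estimates can be clipped to $[-1,1]$, so both losses are bounded, and it suffices to bound the average risks in the dummy experiment.

In that experiment the states shown are independent of $\sigma$ and of the core. Estimating $\sigma\Delta$ from the reduced data has average error at least $(1-\alpha)\Delta$. The test actions are independent of the noise of the core in the test trajectory. So, given the reduced data, the last test reward has mean $\sigma\psi$, where $\psi$ is a function of those data with $|\psi|\le\overline V$. Its average over $\sigma$ is $\frac12(\E_+\psi-\E_-\psi)\le\alpha\overline V$. Under the extra hypothesis, the best policy in $\Pi$ has value $\Delta$.
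\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf-lower}
Let $H_m(z)=(-1)^me^{z^2}\frac{d^m}{dz^m}e^{-z^2}$ and $F(z)=H_m(z)e^{-z^2/2}/\sqrt{2^mm!}$. This function is odd, and Indritz's inequality~\cite{Indritz} states that $|F|\le1$ on $\R$. Integrating by parts $m$ times gives
\[
f(a):=\E F(G+a)=\frac{e^{-a^2/2}}{\sqrt{2\pi\,2^mm!}}\int H_m(z)e^{-z^2+az}\,dz=\frac{a^me^{-a^2/4}}{\sqrt{2^{m+1}m!}} .
\]
Let $T_m=2m/(K^2+4\beta)$, $\ell=\lceil T_m/\eta\rceil$ and $T=\ell\eta$.

\paragraph{An ideal reward:} Let $w$ be the planar process with $dw=(KA_i,0)\,dt+dB$ and $w(0)=0$. Define
\[
\Theta(z)=\sign\big(F(z_1)-2\Phi(z_2)+1\big),\qquad
R_i^\circ=\sigma\,\mathbf 1\{i\ge\ell\}\,\Theta\big(w(T)/\sqrt T\big).
\]
We first compute $\alpha$, $\Delta$ and $\overline V$ for these rewards. The variable $2\Phi(w_2(T)/\sqrt T)-1$ is uniform on $[-1,1]$ and is independent of $w_1$ and the actions. Given the actions, the sign $\Theta(w(T)/\sqrt T)$ therefore has mean $f(hS_\ell)$, where $S_\ell=\ell^{-1/2}\sum_{i<\ell}A_i$.

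Under the behavior policy, $\E S_\ell^{2m}\le(2m-1)!!\le2^mm!$, so $\E f(hS_\ell)^2\le h^{2m}/2$. The rewards of one trajectory reveal at most this one sign, multiplied by $\sigma$. Thus~\eqref{eq:hel} gives
\[
\alpha\le\sqrt{nh^{2m}}\le1/10 .
\]
The function $f$ is odd and increases on $[0,\sqrt{2m}]$. By~\eqref{eq:eta}, we have $h^2S_\ell^2\le K^2T\le2m\lambda^2+K^2\eta\le2m$. Hence $\overline V=\Delta=e^{-\beta T}f(K\sqrt T)$. Using $T_m\le T\le T_m+\eta$, the conditions~\eqref{eq:eta}, and $m!\le e\,m^{m+1/2}e^{-m}$, we get
\[
\Delta=\frac{(K^2T)^{m/2}e^{-(K^2+4\beta)T/4}}{\sqrt{2^{m+1}m!}}
\ge e^{-1/4}\lambda^m\sqrt{\frac{m^me^{-m}}{2\,m!}}
\ge\tfrac13m^{-1/4}\lambda^m .
\]

\paragraph{Realization by a core:} We add a clock $\kappa\in\R$ and a register $y\in\R^2$ that stores $w(T)$. Let $L>0$, and let $\varphi$ be a smooth probability density supported in $[T-\iota,T]$, where $0<\iota<T$. Starting from zero and using independent Brownian motions, set
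\[
d\kappa=L\,dt+dB',\qquad dy=L^2\varphi(\kappa/L)\tanh(w/L)\,dt+dB'',
\]
where $\tanh$ acts on each coordinate. The reward is deterministic and equals
\[
\sigma\,\mathbf 1\{\kappa/L>T-\eta/2\}\;\Theta\big(y/(L\sqrt T)\big).
\]
This is a core on $\R^5$. Changing the signs of $w$, $y$ and the actions changes the sign of the reward, so $V(-1,-1,\dots)=-V(1,1,\dots)$.

Fix an action sequence. As $L\to\infty$, almost surely $\kappa(t)/L\to t$ locally uniformly and $y(t)/L\to\int_0^t\varphi(s)w(s)\,ds$. As $\iota\to0$, this integral tends to $w(T)$ for every $t\ge T$. The function $\Theta$ is almost surely continuous at $w(T)/\sqrt T$. Hence $\Prob(R_i\ne R_i^\circ)\to0$ for every $i$ in this iterated limit. Only finitely many action prefixes matter for each $i$, and $N$ is almost surely finite. It follows that $\alpha$, $\Delta$ and $\overline V$ converge to their ideal values. Since $\frac9{10}\cdot\frac13>\frac14$, Lemma~\ref{lem:hide} proves the theorem. \qed

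\subsection{Proof of Theorem~\ref{thm:smooth}}\label{sec:pf-smooth}
Take the core on $\R^m$ with $b_0=0$ and $u=m^{-1/2}(1,\dots,1)$. Let
\[
R_i=\sigma\prod_{j=1}^m\sign U_{ij},\qquad U_{ij}=Z_j(i\eta)+G_{ij},
\]
where the $G_{ij}$ are independent standard normals. The mean reward is $r(z)=\sigma\prod_j(2\Phi(z_j)-1)$. It is the standard Gaussian convolution of a function bounded by one, so its directional derivatives of order $j$ are at most $\E|\mathrm{He}_j(G)|\le\sqrt{j!}$. The lifted models therefore have the stated form.

\paragraph{Values:} With $\mu_i=Km^{-1/2}\eta\sum_{l<i}a_l$, we have
\[
V(\mathbf a)=\E\Big[\Big(2\Phi\big(\mu_N/\sqrt{1+N\eta}\big)-1\Big)^m\Big].
\]
Since $m$ is odd, $\overline V=\Delta=-V(-1,-1,\dots)$. Restricting to the event $N\eta\ge m$ gives $\Delta\ge e^{-\beta(m+1)}(2\Phi(K/\sqrt2)-1)^m$.

\paragraph{Distance:} Condition on $N$ and the actions. The vectors $U_{\cdot j}$ are independent with a common law $\mathcal N(\mu,\Sigma)$. Draw $s$ uniformly from the vectors in $\{\pm1\}^m$ with product $\sigma$, and let $\widetilde U_{\cdot j}=s_jU_{\cdot j}$. Then $R_i=\prod_j\sign\widetilde U_{ij}$, and this formula does not involve $\sigma$. So it suffices to compare the two laws of $\widetilde U$.

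Let $\nu=\frac12\mathcal N(\mu,\Sigma)+\frac12\mathcal N(-\mu,\Sigma)$ and $t_j=\tanh(\mu^\top\Sigma^{-1}\widetilde U_{\cdot j})$. The density of $\widetilde U$ with respect to $\nu^{\otimes m}$ is
\[
\E_s\prod_j(1+s_jt_j)=1+\sigma\prod_jt_j .
\]
With $Q=\mu^\top\Sigma^{-1}\mu$, we have $\E_\nu t_j^2\le\min(1,Q+Q^2)\le2Q$. By~\eqref{eq:hel}, the reduced data of one trajectory satisfy $\hel\le\E(2Q)^m$.

\begin{lemma}\label{lem:quad}
Under the behavior policy, $\E Q^m\le(C\sqrt\eta)^m$.
\end{lemma}
\noindent This is proved in Appendix~\ref{app:quad}. It gives $\alpha\le1/10$ whenever $n\le(c/\eta)^{m/2}$ and $c$ is small. By Lemma~\ref{lem:hide}, both risks are then at least $\Delta/2$, which is at least $c^m$ after decreasing $c$. \qed

\subsection{Proof of Theorem~\ref{thm:stairs}}\label{sec:pf-stairs}
For $a>0$, let $p_a$ attain the minimum in $\Err_k(a)$, and put $F_a(z)=\sign(e^{az-a^2/2}-p_a(z))$. By Rolle's theorem, the difference inside the sign has at most $k+1$ zeros. In particular $\Err_k(a)>0$. First-order optimality gives
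\begin{equation}\label{eq:dual}
\E[F_a(G)p(G)]=0\quad\text{whenever }\deg p\le k,\qquad\text{and hence}\qquad\E F_a(G+a)=\Err_k(a).
\end{equation}
Suppose that $k\ge1$ and $\Err_k(a)=\Err_{k-1}(a)$. We could then choose $p_a$ of degree at most $k-1$, and $F_a$ would change sign at most $k$ times. Some polynomial of degree at most $k$ would have the same sign as $F_a$ almost everywhere, contradicting~\eqref{eq:dual}. So the $\eps_k$ are positive and strictly decreasing. Note also that $\Err_k$ is continuous on $[0,\infty)$ and at most one.

\paragraph{Lower bound:} Take the core on $\R^2$ with $d\kappa=L\,dt+dB'$ and $dw=KA_i\,dt+dB$. Let $j$ be the integer nearest to $\kappa/(L\eta)$. The reward is $\sigma F_{K\sqrt{j\eta}}(w/\sqrt{j\eta})$ if $j\ge1$, and zero otherwise. As $L\to\infty$, we have $j=N$ at the final step with probability tending to one. So we may compute $\Delta$ and $\alpha$ as if $j=N$, with arbitrarily small error. By~\eqref{eq:dual}, $\Delta=\E\,\Err_k(K\sqrt{N\eta})$, which tends to $\eps_k$.

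The function $f_a(x)=\E F_a(G+x)$ has derivatives $f_a^{(l)}(x)=\E[F_a(G+x)\mathrm{He}_l(G)]$. They vanish at zero for $l\le k$, and $|f_a^{(k+1)}|\le\sqrt{(k+1)!}$. Hence $|f_a(x)|\le|x|^{k+1}$. Given $N\ge1$ and the actions, the final reward is a sign with mean $\sigma f_a(hS_N)$, where $a=K\sqrt{N\eta}$ and $S_N=N^{-1/2}\sum_{i<N}A_i$. By~\eqref{eq:hel},
\[
\alpha^2\le2n\,(2k+1)!!\,(K^2\eta)^{k+1}\to0 .
\]
Lemma~\ref{lem:hide} now gives $\liminf\mathcal R(n,\eta)\ge\eps_k$.

\paragraph{Upper bound:} Let $g_l=g(X_l,X_{l+1})$, with $g$ as in Lemma~\ref{lem:girsanov}. These are martingale differences under the behavior policy. For $\mathbf c\in\R^{k+1}$, define
\[
D_i(\mathbf c)=\prod_{l<i}(1+g_l)-\sum_{j\le k}c_j\,e_j(g_{<i}),\qquad
\Err(a,\mathbf c)=\E\Big|e^{aG-a^2/2}-\sum_{j\le k}c_j\frac{a^j\mathrm{He}_j(G)}{j!}\Big| .
\]

\begin{lemma}\label{lem:chaos}
Fix $\mathbf c$. If $\eta\to0$ and $i\eta\to t>0$, then $\limsup\E|D_i(\mathbf c)|\le\Err(K\sqrt t,\mathbf c)$, uniformly over tasks and models.
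\end{lemma}
\noindent This is proved in Appendix~\ref{app:chaos}. Fix $\zeta>0$ and a compact interval $\mathcal I\subset(0,\infty)$ with $\int_{\mathcal I}\beta e^{-\beta t}dt\ge1-\zeta$. By continuity and compactness, there is a step function $\mathbf c(t)$ that vanishes outside $\mathcal I$ and satisfies $\Err(K\sqrt t,\mathbf c(t))\le\Err_k(K\sqrt t)+\zeta$ on $\mathcal I$. Let $\widehat J$ be the sample mean of
\[
R_N(1+\xi_N)\sum_{j\le k}c_j(N\eta)\,e_j(\xi_{<N}).
\]
As in Section~\ref{sec:pf-upper}, its variance is $O(1/(n\eta^k))$, which tends to zero.

The right-hand side of the first identity in~\eqref{eq:expansion} also equals $\E[r^\pi(X_i)\prod_{l<i}(1+\theta g_l)]$. Comparing coefficients of $\theta$, we find that
\[
|J(\pi)-\E\widehat J|=\big|\E[r^\pi(X_N)D_N(\mathbf c(N\eta))]\big|\le\E|D_N(\mathbf c(N\eta))| .
\]
The conditional expectation of $|D_N|$ given $N$ equals one when $N\eta\notin\mathcal I$, and it is uniformly bounded by~\eqref{eq:moment} when $N\eta\in\mathcal I$. Write $N=\lfloor t/\eta\rfloor$ with $t$ exponential of rate $\beta$. Lemma~\ref{lem:chaos} and the reverse Fatou lemma give $\limsup\mathcal R(n,\eta)\le\eps_k+2\zeta$. Since $\zeta$ was arbitrary, the theorem follows. \qed

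\section{Discussion}\label{sec:disc}
With no value function class, ellipticity reduces the cost of off-policy learning from exponential in $1/\eta$ to $\eta^{-\Theta(\log(1/\eps))}$. The leading constant in the exponent depends only on $\beta/K^2$. Our results leave the following questions open.
\begin{itemize}
\item We found the exact limiting risk only for evaluation from final rewards. When all rewards are recorded and $\eta^{-k}\ll n\ll\eta^{-k-1}$, Theorems~\ref{thm:upper} and~\ref{thm:lower} place the risk, in the limit, between $c(k+1)^{-1/4}\lambda^k$ and $C(k+1)\lambda^k$.
\item For models with uniformly smooth coefficients and rewards, we determined the order of $\log n^*$ but not its leading constant.
\item Our lower bounds let the dimension grow with $n$ and $1/\eta$, which suits a comparison with dimension-free supervised learning. We do not know the smallest dimension in which they hold.
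\end{itemize}

\appendix
\section{Proofs of the technical lemmas}

\subsection{Proof of Lemma~\ref{lem:girsanov}}\label{app:girsanov}
Fix $x$ and abbreviate $\pi(a)=\pi(a\mid x)$ and $\pi_0(a)=\pi_0(a\mid x)$. Under a reference measure $\mathbb Q$, let $X$ start at $x$ and solve~\eqref{eq:sde} with the drift $\bar b=\sum_a\pi_0(a)b(\cdot,a)$. Put $u^a=\Lambda^{-1/2}(b(\cdot,a)-\bar b)$, so that $|u^a|\le K$ and $\sum_a\pi_0(a)u^a=0$. Let $I_a(t)=\int_0^tu^a(X)^\top dB$, and let $L_a(t)$ be its stochastic exponential. We omit the argument when $t=\eta$. By Girsanov's theorem and uniqueness in law, $X(\eta)$ has law $P^a(x,\cdot)$ under $L_a\mathbb Q$.

Norms below are taken under $\mathbb Q$. For real $p$ and $t\le\eta$, we have $\E_{\mathbb Q}L_a(t)^p\le e^{|p(p-1)|h^2/2}$, and $h\le1$. Since $dL_a=L_a\,dI_a$, the Burkholder--Davis--Gundy inequality and It\^o's isometry give
\[
\|L_a(t)-1\|_p\le C_ph\quad(p\ge2),\qquad\|L_a-1-I_a\|_2\le Ch^2 .
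\]
Let $\bar L=\sum_a\pi_0(a)L_a$ and $D=\sum_a(\pi(a)-\pi_0(a))L_a$. Then $\|D\|_p+\|\bar L-1\|_p\le C_ph$, and Jensen's inequality gives $\|1/\bar L\|_p\le C_p$. Since $\sum_a\pi_0(a)I_a=0$ and $\|\sum_a\pi(a)I_a\|_2\le h$, we also have $\|D\|_2\le h+Ch^2$.

Under $\bar L\mathbb Q$, the variable $D/\bar L$ has mean zero. By H\"older's inequality, its second and third absolute moments satisfy
\[
\E_{\mathbb Q}\frac{D^2}{\bar L}=\E_{\mathbb Q}D^2+\E_{\mathbb Q}\frac{D^2(1-\bar L)}{\bar L}\le h^2+Ch^3,\qquad
\E_{\mathbb Q}\frac{|D|^3}{\bar L^2}\le Ch^3 .
\]
Let $g(x,X(\eta))$ be its conditional expectation given $X(\eta)$ under $\bar L\mathbb Q$. Then $1+g(x,\cdot)$ is the density of $P^\pi(x,\cdot)$ with respect to $P^{\pi_0}(x,\cdot)$, and conditioning does not increase these moments. Densities between kernels on $\R^d$ have a jointly measurable version. \qed

\subsection{Proof of Lemma~\ref{lem:quad}}\label{app:quad}
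The spectral calculation is the usual one for a noisily observed diffusion~\cite{GJ}. The coordinate $i=0$ does not contribute to $Q$, so assume $N\ge1$ and index by $1\le i\le N$. Let $D$ be the lower triangular $N\times N$ matrix of ones, and let $A=(A_0,\dots,A_{N-1})$. Then $\mu=Km^{-1/2}\eta DA$ and $\Sigma=I+\eta DD^\top$. Hence
\[
Q=\frac{K^2\eta}m\,A^\top\Gamma A,\qquad\Gamma=\eta D^\top(I+\eta DD^\top)^{-1}D,\qquad0\preceq\Gamma\preceq I .
\]
The singular values of $D$ are $\big(2\sin\frac{(2j-1)\pi}{4N+2}\big)^{-1}\le\frac{3N}{2j}$ for $1\le j\le N$. With $x=\frac32N\sqrt\eta$, this gives
\[
\tr\Gamma\le\sum_{j\ge1}\frac{x^2}{x^2+j^2}\le\frac{\pi x}2\le3N\sqrt\eta .
\]
Let $\mathbf g$ be a standard Gaussian vector with signs $A$, so that $A=\sqrt{\pi/2}\,\E[\mathbf g\mid A]$. Gaussian integration by parts and $\Gamma^2\preceq\Gamma$ give $\E(\mathbf g^\top\Gamma\mathbf g)^j\le(\tr\Gamma+2j-2)\,\E(\mathbf g^\top\Gamma\mathbf g)^{j-1}$. By Jensen's inequality, conditionally on $N$,
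\[
\E(A^\top\Gamma A)^m\le(\pi/2)^m(3N\sqrt\eta+2m)^m .
\]
Finally, $\|N\eta\|_m\le(m!)^{1/m}/\beta\le m/\beta$. Therefore $\|Q\|_m\le\frac\pi2K^2(3\sqrt\eta/\beta+2\eta)\le C\sqrt\eta$. \qed

\subsection{Proof of Lemma~\ref{lem:chaos}}\label{app:chaos}
It suffices to consider an arbitrary sequence of tasks and models. Let $a=K\sqrt t$, and let $v=h^2+Ch^3$ be the variance bound in Lemma~\ref{lem:girsanov}. The sum $V$ of the conditional variances of $g_0,\dots,g_{i-1}$ is at most $iv$, and $iv\to a^2$.

Keep these $i$ terms and append $i$ new terms $g_l=\pm\sqrt{v-V/i}$, for $i\le l<2i$, with independent fair signs. By~\eqref{eq:recursion}, $D_l(\mathbf c)$ is a martingale in $l$. Hence $\E|D_i(\mathbf c)|\le\E|D_{2i}(\mathbf c)|$.

The conditional variances of the extended array sum exactly to $iv$, and $\sum_l\E|g_l|^3=O(\sqrt\eta)$. We use the martingale central limit theorem~\cite[Corollary 3.1 and Theorem 2.23]{HH} in the following form. If the sum of the conditional variances of a martingale difference array tends to a constant $a^2$, and the sum of its third absolute moments tends to zero, then $\sum_lg_l\to aG$ in law and $\sum_lg_l^2\to a^2$ in probability. With probability tending to one, uniformly on $|\theta|\le2$,
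\[
\prod_{l<2i}(1+\theta g_l)=\exp\Big\{\theta\sum_lg_l-\frac{\theta^2}2\sum_lg_l^2+O\Big(\sum_l|g_l|^3\Big)\Big\}.
\]
So this random function converges in law, in the supremum norm on the disc, to $e^{\theta aG-\theta^2a^2/2}$. Its value at $1$ and its Taylor coefficients therefore converge jointly, and
\[
D_{2i}(\mathbf c)\longrightarrow e^{aG-a^2/2}-\sum_{j\le k}c_j\frac{a^j\mathrm{He}_j(G)}{j!}\qquad\text{in law}.
\]
Every conditional variance in the extended array is at most $v$. Thus $\E\prod_l(1+g_l)^2\le e^{2iv}$, and together with~\eqref{eq:moment} this shows that $D_{2i}(\mathbf c)$ is bounded in $L^2$. Consequently $\E|D_{2i}(\mathbf c)|\to\Err(a,\mathbf c)$. \qed

\end{document}
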